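# Alternating Proximal Algorithms with a Markovian Order of Play. Reversibility, Resistance Curvature and Convergence

Claude

*Autonomous unpublished manuscript*

We study the algorithm in which, at step $k$, player $i=i_k$ alone moves and solves

$$0\in A_i x_i^{k+1}+\tfrac12\nabla_iQ(x^{k+1})+\alpha_i(x_i^{k+1}-x_i^k).$$

The $A_i$ are maximal monotone operators on Hilbert spaces, the $\alpha_i>0$ are costs to move, and $(i_k)$ is an irreducible Markov chain on a finite set of players. The coupling $Q$ is a sum of nonnegative continuous quadratic forms, each involving one group of players from a prescribed family. An equilibrium is assumed to exist. Attouch, Bolte, Redont and Soubeyran proved weak convergence when the groups are pairs and the order is cyclic.

We determine all the families of groups and all the Markovian orders for which such a theorem holds. Almost sure weak convergence holds for all spaces, operators, couplings and costs if and only if the chain induced on each group is reversible and has nonnegative resistance curvature. The latter means that every player has mean degree at most two in the associated random spanning tree.

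Reversibility alone suffices if the operators are subdifferentials, or if the costs are large relative to the coupling. Without reversibility, no size of the costs guarantees convergence. The counterexamples are linear and infinite dimensional. Applications are given to dynamical games and to Dykstra's algorithm for several monotone operators.

*Keywords:* Alternating proximal algorithm, weak coupling, costs to move, monotone inclusions, Markov chain, effective resistance, Dykstra's algorithm

*Mathematics Subject Classification:* 47H05, 47J25, 60J10, 65K05, 90C25

## 1. Introduction

### 1.1. Problem statement

Let $I=\{1,\dots,n\}$ be a set of players and $\mathcal E$ a family of nonempty subsets of $I$, called *groups*. We consider the equilibrium problem

$$0\in A_ix_i+\tfrac12\nabla_iQ(x),\qquad i\in I, \tag{1}$$

under the following assumptions, denoted by $(\mathcal H)$:

- $\mathcal X_1,\dots,\mathcal X_n$ are real Hilbert spaces, and $A_i$ is maximal monotone on $\mathcal X_i$;
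- $Q=\sum_{e\in\mathcal E}Q_e$, where $Q_e$ is a nonnegative continuous quadratic form in the variables $(x_a)_{a\in e}$;
- $\alpha_1,\dots,\alpha_n$ are positive numbers;
- problem (1) has a solution.

When $A_i=\partial f_i$ with $f_i$ closed, convex and proper, (1) is the minimization of $L(x)=\sum_i f_i(x_i)+\frac12Q(x)$.

The order of play $(i_k)_{k\ge0}$ is a Markov chain on $I$ with irreducible transition matrix $P$, invariant probability $\pi$ and arbitrary initial law. Periodic chains are allowed, so the deterministic cyclic order is included. From a given point $x^0$, the algorithm is

$$(\mathcal A)\qquad
\begin{cases}
0\in A_ix_i^{k+1}+\frac12\nabla_iQ(x^{k+1})+\alpha_i(x_i^{k+1}-x_i^k) & \text{for } i=i_k,\\
x_j^{k+1}=x_j^k & \text{for } j\ne i_k.
\end{cases}$$

Each step has a unique solution by Minty's theorem.

Attouch, Bolte, Redont and Soubeyran [2, Theorems 3.1 and 3.2] showed that $(\mathcal A)$ converges weakly when the order is cyclic and every group has two members. Their theorem requires no relation between the costs and the strength of the coupling. This matters for a model of behaviour, where the costs describe the players and cannot be tuned.

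Both restrictions exclude natural situations. The pollution game of [2, Section 4.1] couples all players through one aggregate, and in a decentralized team each player may simply pass the turn to a neighbour. We therefore ask: *for which pairs $(\mathcal E,P)$ does convergence hold with no further condition on the data?*

### 1.2. Description of the result

Fix a group $e$. For $a,b\in e$, let $P^e_{ab}$ be the probability that, after a move of $a$, the next move made by a member of $e$ is made by $b$. The matrix $P^e$ is irreducible, and the restriction of $\pi$ to $e$ is invariant for it. Set $c_{ab}=\pi_aP^e_{ab}$. We call the group **reversible** if $c_{ab}=c_{ba}$ for all $a,b\in e$.

A reversible group is an electrical network with conductances $c_{ab}$. Let $R_{ab}$ be its effective resistances, and put

$$\kappa^e_a=1-\tfrac12\sum_{b\in e}c_{ab}R_{ab},\qquad a\in e. \tag{2}$$

This is the **resistance curvature** of Devriendt and Lambiotte [9].

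Choose a spanning tree of $e$ with probability proportional to the product of its conductances. By Kirchhoff's theorem [12, Chapter 4], it contains the edge $ab$ with probability $c_{ab}R_{ab}$. Thus $\kappa_a^e\ge0$ says that the mean degree of $a$ is at most $2$. Counting edges gives $\sum_a\kappa_a^e=1$.

**Theorem 1.1.** *For a family $\mathcal E$ and an irreducible matrix $P$, the following are equivalent.*

*(i) For all data satisfying $(\mathcal H)$ and every $x^0$, the sequence generated by $(\mathcal A)$ almost surely converges weakly to a solution of (1).*

*(ii) For all such data and every $x^0$, the sequence is almost surely bounded.*

*(iii) Every group $e\in\mathcal E$ is reversible, and $\kappa_a^e\ge0$ for all $a\in e$.*

An irreducible chain on two states is always reversible, with curvature $1/2$. This explains the role of pairwise couplings in [2], and extends that theorem to every irreducible Markovian order.

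For the cyclic order, a single group of three players already violates (iii). In contrast, uniform sampling, or the simple random walk on a ring, works for every coupling and any number of players.

Section 2 proves (iii) $\Rightarrow$ (i), together with two results that need only reversibility. Since (i) $\Rightarrow$ (ii) is clear, the counterexamples of Sections 3 and 4 complete the proof. Section 5 contains applications.

The criterion concerns all data with a given structure. We do not claim that it is necessary for an individual coupling, for subdifferentials, or in finite dimension.

### 1.3. Link with earlier work

The case of two players with $Q(x,y)=\|x-y\|^2$ and no costs goes back to Acker and Prestel [1]; see [5] for monotone operators. The closest result to ours is that of [2], whose Lyapunov function is a special case of the one below.

General couplings were treated by Attouch, Briceño-Arias and Combettes [3] with simultaneous moves, and by Combettes and Pesquet [8] with independent, identically distributed activations. These forward-backward methods restrict the step size in terms of a cocoercivity constant of the coupling. For convex minimization with independent sampling, Salzo and Villa [15] obtain almost sure weak convergence with blockwise step sizes. Markovian orders were studied for smooth minimization in [16]. A failure at three blocks is also known for the alternating direction method of multipliers [6].

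To our knowledge, no necessary and sufficient condition on a Markovian order was known for (1), and resistance curvature has not previously appeared as a convergence criterion for a splitting method.

## 2. Convergence of the algorithm

Let $\mathcal F_k=\sigma(i_0,\dots,i_k)$. The vector $x^{k+1}$ is $\mathcal F_k$-measurable and takes finitely many values. We write $\mathbb E_i$ for expectation when $i_0=i$.

### 2.1. An energy identity

Taking the square root of a positive operator, write

$$Q_e(x)=\|S_e(x)\|^2,\qquad S_e(x)=\sum_{a\in e}B_a^ex_a,$$

where the $B^e_a$ are bounded linear maps into a Hilbert space. Then $\frac12\nabla_iQ=\sum_{e\ni i}(B_i^e)^*S_e$.

The Laplacian of the group,

$$(\Delta_e\phi)_a=\sum_{b\in e}c_{ab}(\phi_a-\phi_b),$$

has the constants as its kernel and the vectors of zero sum as its range. Let $\Gamma_e$ be its inverse on vectors of zero sum. We also let it act on families of Hilbert space vectors.

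The group is reversible exactly when $\Gamma_e$ is symmetric. In that case $\Gamma_e$ is positive and $R_{ab}=\langle\Gamma_e(\delta_a-\delta_b),\delta_a-\delta_b\rangle$, where the $\delta_a$ are the coordinate vectors.

For $a\in e$, define

$$y^a(x)=(B_b^ex_b)_{b\in e}-\delta_a\otimes S_e(x).$$

This family has zero sum, *does not depend on $x_a$*, and satisfies

$$y^b(x)=y^a(x)+(\delta_a-\delta_b)\otimes S_e(x). \tag{3}$$

In the rest of this section all groups are reversible. Set $W_e(a,x)=\langle\Gamma_ey^a(x),y^a(x)\rangle$ for $a\in e$. For $i\notin e$, let $W_e(i,x)$ be the mean of $W_e(a,x)$, where $a$ is the first member of $e$ visited by the chain started at $i$. Our energy is

$$V(i,x)=\sum_{e\in\mathcal E}W_e(i,x)+\sum_{j\in I}\frac{\alpha_j}{\pi_j}\|x_j\|^2 .$$

By its definition and (3),

$$(\min_j\alpha_j)\|x\|^2\le V(i,x)\le C\|x\|^2,\qquad |V(i,x)-V(j,x)|\le C\|x\|\,Q(x)^{1/2}. \tag{4}$$

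Here $C$ depends only on $P$, $\mathcal E$, the costs and a bound on the norms $\|B_a^e\|$.

**Lemma 2.1.** *Suppose that $x^+$ differs from $x$ only in component $i$. Put $d=x_i^+-x_i$ and $g=-\frac12\nabla_iQ(x^+)-\alpha_id$. Then*

$$\pi_i\Big(\sum_jP_{ij}V(j,x^+)-V(i,x)\Big)=-2\langle g,x_i^+\rangle-\alpha_i\|d\|^2-2\sum_{e\ni i}\kappa_i^eQ_e(x^+). \tag{5}$$

*The identity also holds when some costs vanish.*

**Proof.** For every group, $W_e(i,x)=W_e(i,x^+)$. If $i\notin e$, the Markov property gives $\sum_jP_{ij}W_e(j,\cdot)=W_e(i,\cdot)$, so this group contributes nothing.

If $i\in e$, it gives $\sum_jP_{ij}W_e(j,\cdot)=\sum_{b\in e}P^e_{ib}W_e(b,\cdot)$. Put $S=S_e(x^+)$ and $\phi=\Gamma_ey^i(x^+)$. By (3) and the symmetry of $\Gamma_e$, the contribution of $e$ is

$$\sum_bc_{ib}\big(2\langle\phi_i-\phi_b,S\rangle+R_{ib}\|S\|^2\big)=2\langle(\Delta_e\phi)_i,S\rangle+(2-2\kappa_i^e)\|S\|^2 .$$

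Since $(\Delta_e\phi)_i=B_i^ex_i^+-S$, this equals $2\langle B_i^ex_i^+,S\rangle-2\kappa_i^e\|S\|^2$. Sum over the groups and add

$$\alpha_i(\|x_i^+\|^2-\|x_i\|^2)=2\alpha_i\langle d,x_i^+\rangle-\alpha_i\|d\|^2 .\qquad\square$$

For two alternating players with unit costs, $\frac12V(1,(x,y))=\|x\|^2+\|y\|^2+Q(0,y)$. This is the function used in [2].

### 2.2. The monotone case and the variational case

**Theorem 2.2.** *Assume $(\mathcal H)$ and that every group is reversible. There is a constant $c$, depending only on $P$ and $\mathcal E$, such that each of the following conditions implies almost sure weak convergence of $(\mathcal A)$ to a solution $x^\infty$ of (1):*

*(a) all curvatures $\kappa_a^e$ are nonnegative;*

*(b) $\alpha_i\|\xi\|^2\ge c\,Q(0,\dots,\xi,\dots,0)$ for all $i$ and $\xi\in\mathcal X_i$;*

*(c) $A_i=\partial f_i$ for closed convex proper functions $f_i$.*

*In each case $\sum_k\|x^{k+1}-x^k\|^2$ and $\sum_kQ(x^k-x^\infty)$ are almost surely finite. In case (c), $f_i(x_i^k)\to f_i(x_i^\infty)$ almost surely for every $i$.*

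**Proof.** We use the Robbins–Siegmund theorem [14]. If nonnegative adapted sequences satisfy $\mathbb E[Z_{k+1}|\mathcal F_k]\le Z_k-a_k+b_k$ and $\sum b_k<\infty$ almost surely, then $Z_k$ converges and $\sum a_k<\infty$ almost surely.

Fix a solution $\bar x$, and put $u^k=x^k-\bar x$ and $d^k=x^{k+1}-x^k$. Apply (5) to $u^k$ and $u^{k+1}$ with $i=i_k$. The vector $g$ belongs to $A_ix_i^{k+1}-A_i\bar x_i$, so $\langle g,u_i^{k+1}\rangle\ge0$.

Extend $\kappa^e$ by zero outside $e$. Since $\sum_i\kappa_i^e=1$, the Poisson equation

$$(P\chi_e-\chi_e)(i)=2\kappa_i^e/\pi_i-2,\qquad i\in I,$$

has a solution $\chi_e\ge0$. Let $\chi$ be a common upper bound for these functions, and set

$$Z_k=V(i_k,u^k)+\sum_e\chi_e(i_k)Q_e(u^k).$$

We have

$$\chi_e(i_k)\big(Q_e(u^{k+1})-Q_e(u^k)\big)\le2\chi\,Q_e(u^{k+1})^{1/2}Q_e(d^k)^{1/2}\le Q_e(u^{k+1})+\chi^2Q_e(d^k).$$

Together with (5) and the Poisson equation, this yields

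$$\mathbb E[Z_{k+1}|\mathcal F_k]\le Z_k-Q(u^{k+1})+\chi^2Q(d^k)-\alpha_{i_k}\|d^k\|^2. \tag{6}$$

In all three cases $\sum\|d^k\|^2<\infty$ almost surely:

- In case (a), this follows from (5).
- In case (b), it follows from (6), with $c=2\chi^2$.
- In case (c), $L$ is bounded below, $L(x^k)$ is finite once everybody has played, and $L(x^{k+1})+\frac12\alpha_{i_k}\|d^k\|^2\le L(x^k)$.

By (6), almost surely $Z_k$ converges and $\sum Q(u^k)<\infty$. By (4), $(x^k)$ is bounded and $V(1,x^k-\bar x)$ converges.

Moreover, $\nabla Q(x^k)\to\nabla Q(\bar x)$ strongly. Every player moves infinitely often. Writing $(\mathcal A)$ at the last move of $i$ before time $k$, we find

$$a_i^k\in A_ix_i^k,\qquad a_i^k\to-\tfrac12\nabla_iQ(\bar x)\quad\text{strongly}. \tag{7}$$

Any weak cluster point $x^*$ satisfies $Q(x^*-\bar x)=0$, hence $\nabla Q(x^*)=\nabla Q(\bar x)$. By (7) and the weak-strong closedness of the graphs, $x^*$ solves (1).

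We conclude by a separability argument, as in [8]. The possible values of the iterates span a closed separable subspace. Let $\mathcal S$ be the set of solutions in this subspace; almost surely, it contains all weak cluster points.

Outside one null set, $V(1,x^k-\bar x)$ converges for all $\bar x$ in a countable dense subset of $\mathcal S$, and hence for all $\bar x\in\mathcal S$. Since $V(1,\cdot)^{1/2}$ is an equivalent Hilbert norm, Opial's lemma [13] gives weak convergence to some $x^\infty\in\mathcal S$. Also $Q(x^k-x^\infty)=Q(u^k)$.

In case (c), use $f_i(x_i^k)\le f_i(x_i^\infty)+\langle a_i^k,x_i^k-x_i^\infty\rangle$, (7) and lower semicontinuity. $\square$

## 3. The case of a nonreversible group

In this section and the next, we may assume that the offending group $e$ is the whole of $I$. Indeed, give the other players the space $\{0\}$ and delete their moves. This replaces $P$ by $P^e$ and rescales $\pi$, which affects neither reversibility nor curvature. Every nonnegative continuous quadratic form is then an admissible coupling.

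It also suffices to prove almost sure statements for a uniformly distributed $i_0$, since they then hold for every initial law.

**Theorem 3.1.** *Suppose that some group is not reversible. There are spaces and an admissible coupling with the following property. For every choice of positive costs, there are bounded skew linear operators $A_i$, only one of them nonzero, and a point $x^0$ for which $(\mathcal A)$ is almost surely unbounded.*

**Proof.** *A planar system.* Since $\Gamma_I$ is not symmetric, there are real vectors $p,p'$ of zero sum with $\langle\Gamma_Ip,p'\rangle\ne\langle\Gamma_Ip',p\rangle$. Put $v=p+\sqrt{-1}\,p'$. Take $\mathcal X_j=\mathbb C$, viewed as a real plane, and

$$Q(x)=\Big|\sum_jv_jx_j\Big|^2+\sum_{j\ge2}|x_j-x_1|^2 .$$

We use the notation of Section 2.1 for the groups $I$ and $\{1,j\}$. Each term has the form $S_e(x)=\sum_av_a^ex_a$ with $\sum_av_a^e=0$. The kernel of $Q$ is $\mathbb C\mathbf 1$, where $\mathbf 1=(1,\dots,1)$.

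Define $\ell_e(a,x)=\sum_b\overline{(\Gamma_ev^e)_b}\;y_b^a(x)$ for $a\in e$, and extend it to $I$ in the same way as $W_e$. By (3),

$$\sum_bc_{ab}\big(\ell_e(b,x)-\ell_e(a,x)\big)=\overline{v_a^e}\,S_e(x).$$

No symmetry is needed here. Hence $\ell(i,x)=\sum_e\ell_e(i,x)+\sum_j\alpha_jx_j/\pi_j$ satisfies, in the notation of Lemma 2.1,

$$\pi_i\Big(\sum_jP_{ij}\ell(j,x^+)-\ell(i,x)\Big)=-g. \tag{8}$$

The number $f=\ell(i,\mathbf 1)$ does not depend on $i$, and

$$\operatorname{Im}f=\langle\Gamma_Ip,p'\rangle-\langle\Gamma_Ip',p\rangle\ne0,\qquad |\ell(i,x)-fx_1|\le CQ(x)^{1/2}. \tag{9}$$

Choose $\zeta=\pm\sqrt{-1}$ with $\operatorname{Re}(\zeta/f)<0$. Let $A_1$ be multiplication by $\varepsilon\zeta$, let the other operators vanish, and take $x^0=\mathbf 1$. Fix $t>0$ and set

$$K=\lfloor t/\varepsilon\rfloor,\qquad M=\max_{k\le K}\|x^k\|_{L^2}.$$

*The iterates stay near the kernel.* Let $T_j$ be the linear map describing a move of $j$ when $\varepsilon=0$. It fixes $\mathbf 1$, and $Q(T_jx)\le Q(x)-\alpha_j\|T_jx-x\|^2$. A product containing every $T_j$ is therefore a strict contraction of the finite dimensional space $\mathbb C^n/\mathbb C\mathbf 1$, normed by $Q^{1/2}$. By irreducibility, there is $\theta<1$ such that

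$$\mathbb E_j\,Q(T_{i_{k-1}}\cdots T_{i_0}x)\le C\theta^{2k}Q(x)\qquad\text{for all } j,k,x.$$

Now $x^{k+1}-T_{i_k}x^k$ is $\mathcal F_k$-measurable, with norm at most $C\varepsilon\|x^{k+1}\|$. Summing the propagated errors gives

$$\|Q(x^k)^{1/2}\|_{L^2}\le C\varepsilon M,\qquad k\le K. \tag{10}$$

*They grow along the kernel.* Let $h(j)$ be the mean hitting time of player 1 from $j$, with $h(1)=0$. The mean return time is $1/\pi_1$, so $Ph-h=\delta_1/\pi_1-1$. Put

$$m_k=\ell(i_k,x^k)+\varepsilon\zeta h(i_k)x_1^k.$$

Since $h(i_k)x_1^k=h(i_k)x_1^{k+1}$, identity (8) gives

$$\mathbb E[m_{k+1}|\mathcal F_k]=m_k-\varepsilon\zeta x_1^{k+1}.$$

By (9) and (10), $\|m_k-fx_1^k\|_{L^2}\le C\varepsilon M$. As $x_1^{k+1}$ is $\mathcal F_k$-measurable, the martingale differences $m_{k+1}-\mathbb E[m_{k+1}|\mathcal F_k]$ obey the same bound. They are orthogonal, so for $k\le K$

$$\Big\|fx_1^k-f+\varepsilon\zeta\sum_{l=1}^kx_1^l\Big\|_{L^2}\le C_t\sqrt\varepsilon\,M .$$

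For small $\varepsilon$, the discrete Gronwall inequality yields

$$\|x_1^k-(1+\varepsilon\zeta/f)^{-k}\|_{L^2}\le C_t\sqrt\varepsilon\,M.$$

Together with (10), this shows that $M$ stays bounded as $\varepsilon\to0$. Consequently $x_1^K\to\exp(-t\zeta/f)$ in $L^2$.

*Conclusion.* The modulus of this limit tends to infinity with $t$. For each $m\ge1$ we can thus choose $\varepsilon_m\le1$ and $K_m$ such that $|x_1^{K_m}|\ge m^2$ with probability at least $1-2^{-m}$.

Take the Hilbert sum of these systems, and start the $m$-th at $\mathbf 1/m$. The coupling does not depend on the costs, and $0$ solves (1). By the Borel–Cantelli lemma, the iterates are almost surely unbounded. $\square$

## 4. The case of negative curvature

**Theorem 4.1.** *Suppose that a reversible group has a player of negative curvature. There are data satisfying $(\mathcal H)$ and a point $x^0$ such that $\|x^k\|\to\infty$ almost surely. The operator of that player is linear, and all other operators vanish.*

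We assume that the group is $I$ and that $\kappa_1<0$. By (5), a move of player 1 can create energy. The difficulty is to repeat this gain with one fixed operator, because the energy is left with the other players. We construct a device which returns it to player 1, and then connect many such devices in series.

All costs equal $\alpha\in(0,\frac12]$, and $\beta\in(0,1]$ is a second parameter. Constants denoted by $C_0$ depend only on $P$. Constants $C$ may also depend on $\alpha$, and constants $C_N$ on an integer $N$ as well.

### 4.1. An amplifier

For an adapted sequence $(a^k)$, put $[a]^2=\mathbb E\sum_{k\ge0}\|a^k\|^2$. For a state variable such as $S$, the symbol $[S]$ refers to the sequence $(S^{k+1})_{k\ge0}$.

We need one elementary estimate. Let $t^k\ge0$, with $t^0$ deterministic, and let $a^k\ge0$ be adapted. Suppose that $t^{k+1}\le\rho_kt^k+a^k$, where $\rho_k=\frac12$ if $i_k=1$ and $\rho_k=1$ otherwise. Then

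$$[t]\le C_0(t^0+[a]). \tag{11}$$

Indeed, by irreducibility $\mathbb E[(\rho_{l+1}\cdots\rho_{l+s})^2|\mathcal F_l]$ decays geometrically in $s$. Unroll the recursion and apply the inequalities of Minkowski and Young.

A *signal* is an adapted sequence $w$ in a Euclidean space $\mathcal W$ such that $[w]<\infty$ and $w^k=0$ whenever $i_k\ne1$.

A *stage* with parameters $N\ge1$ and $\varepsilon\in[0,1]$ is the following system, driven by an input signal $w$.

- Each player $j\ge2$ controls $z_j\in\mathcal W^N$ and has the zero operator.
- Player 1 controls $u=(u_1,\dots,u_N)\in\mathcal W^N$ and $b=(b_2,\dots,b_n)\in(\mathcal W^N)^{n-1}$.
- The coupling is $\|S\|^2+\|r\|^2$, where $S=u+z_2+\dots+z_n$ and $r=(b_j-\varepsilon z_j)_{j\ge2}$.
- The operator of player 1 sends $(u,b)$ to $(g,\beta b)$, where
$$w_0=w,\qquad w_l=u_l-w_{l-1},\qquad g_l=w_l-w_{l-1}\quad(1\le l\le N).$$
- The *output* is $v=\sqrt\beta\,b$.

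The $w_l$ are the wave variables of passive network theory. They give

$$\langle g,u\rangle+\langle\beta b,b\rangle=\|w_N\|^2-\|w\|^2+\|v\|^2 . \tag{12}$$

For fixed $w$ the operator is affine and monotone, so the moves are well defined. When $i_k=1$, we denote by $g^k,w_l^k,v^k$ the values computed from $w^k,u^{k+1},b^{k+1}$. At other times they are zero.

The moves satisfy

$$\begin{aligned}
i_k=1:&\quad(1+\alpha)S^{k+1}=\alpha S^k-g^k, &&(1+\alpha)r^{k+1}=\alpha r^k-\sqrt\beta\,v^k,\\
i_k=j\ge2:&\quad(1+\alpha)S^{k+1}=\alpha S^k+\varepsilon r_j^{k+1}, &&r_j^{k+1}=r_j^k-\varepsilon(S^{k+1}-S^k).
\end{aligned} \tag{13}$$

Let $V_k$ be the energy of Section 2.1 at time $k$, formed with the groups $I$ and $\{1,j\}$.

**Lemma 4.2.** *One can fix $\alpha$, $\beta$ and $\lambda>1$, depending only on $P$, so that the following holds for every initial law.*

*(a) For each $N$ there is $\varepsilon_N>0$, depending only on $P$ and $N$, such that for $0\le\varepsilon\le\varepsilon_N$, every signal $w$ and every initial state of norm $\xi$,*
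$$[S]^2+[r]^2+[v]^2+\sup_k\mathbb EV_k\le C(\xi^2+[w]^2).$$

*(b) Let $w$ be given and let the initial state be zero. For every sufficiently large $N$, we have $[v]^2\ge\lambda[w]^2$ for all sufficiently small $\varepsilon>0$, and $\lim_k\mathbb EV_k\ge[w]^2$ for $\varepsilon=0$.*

**Proof.** In Steps 1–3 all sums are restricted to $k<K$, so that they are finite. No constant depends on $K$.

*Step 1: first estimates.* Let $S'$ be the sequence equal to $S^{k+1}$ when $i_k\ne1$, and to zero otherwise. From (11) and (13),

$$\begin{gathered}
[r]\le C_0\big(\xi+\sqrt\beta\,[v]+\varepsilon[S]\big),\qquad [S']\le\alpha[S]+C_0\xi+\varepsilon[r],\\
[u]\le C_N(\xi+[w]+[S]).
\end{gathered} \tag{14}$$

For the last bound, note that $u$ changes only at the moves of player 1. At these moves $u_l=w_l+w_{l-1}$ and $w_l=w+g_1+\dots+g_l$, and (13) bounds $g$.

Summing (5) and using (12), we get

$$\frac{\pi_1}2(\mathbb EV_K-\mathbb EV_0)+[v]^2=[w]^2-[w_N]^2+G, \tag{15}$$

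where, with $d^k$ the increment of the state,

$$G=-\mathbb E\sum_k\frac{\pi_1}{2\pi_{i_k}}\Big(2\kappa_{i_k}\|S^{k+1}\|^2+\sum_{j\ge2:\ i_k\in\{1,j\}}\|r_j^{k+1}\|^2+\alpha\|d^k\|^2\Big).$$

In particular $G\le C_0[S]^2$.

*Step 2: a second energy.* Put $q=\alpha/(1+\alpha)$ and $H=\min\{k\ge0:i_k=1\}$. Let $\theta$ have the law of $q^H$ when $i_0$ has law $P_{1\,\cdot}$. Set

$$\tau=\mathbb E(1-\theta)>0,\qquad \tau'=\tau^{-1}\mathbb E[(1-\theta)^2]\le1,$$

$$U(j;u,S)=\tau^{-1}\mathbb E_j\|u-q^HS\|^2+\alpha\|u\|^2,\qquad U_k=U(i_k;u^k,S^k).$$

For $j\ne1$ we have $\sum_lP_{jl}U(l;u,qS)=U(j;u,S)$. Thus, when $i_k\ne1$, (13) gives

$$|\mathbb E[U_{k+1}|\mathcal F_k]-U_k|\le C\varepsilon\|r^{k+1}\|\big(\|u^{k+1}\|+\|S^k\|+\|S^{k+1}\|\big).$$

When $i_k=1$, the vector $y=u-S$ is unchanged, and $u^{k+1}-\theta S^{k+1}=y+(1-\theta)S^{k+1}$. Expanding the square,

$$\begin{aligned}
\mathbb E[U_{k+1}|\mathcal F_k]-U_k&=2\langle u^{k+1},S^{k+1}\rangle-(2-\tau')\|S^{k+1}\|^2+\alpha(\|u^{k+1}\|^2-\|u^k\|^2)\\
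&=-2\langle g^k,u^{k+1}\rangle-(2-\tau')\|S^{k+1}\|^2-\alpha\|S^{k+1}-S^k\|^2 .
\end{aligned}$$

Define

$$D=\mathbb E\sum_{k:\ i_k=1}\Big((2-\tau')\|S^{k+1}\|^2+\alpha\|S^{k+1}-S^k\|^2\Big).$$

Summation and (14) give

$$\big|\mathbb EU_K-\mathbb EU_0+D-2[w]^2+2[w_N]^2\big|\le C_N\varepsilon[r]\,(\xi+[w]+[S]). \tag{16}$$

*Step 3: proof of (a).* Let $\mu=\xi+[w]$. By (15) and (14),

$$\mathbb EV_K+[v]^2+[r]^2\le C(\mu+[S])^2.$$

Then (16) gives $D\le C\mu^2+C_N\varepsilon(\mu+[S])^2$. Hence

$$[S]\le D^{1/2}+[S']\le C\mu+\tfrac12[S]+C_N\sqrt\varepsilon\,(\mu+[S]).$$

For small $\varepsilon$ this yields $[S]\le C\mu$. Letting $K\to\infty$ proves (a).

*Step 4: the gain.* Now let $\xi=0$ and $\varepsilon\le\varepsilon_N$, and take all sums to infinity. We have $[d]^2\le4[S]^2+4[r]^2$. By (14),

$$\begin{aligned}
G&\ge|\kappa_1|[S]^2-C_0\big([S']^2+\alpha[S]^2+[r]^2\big)\\
&\ge\big(|\kappa_1|-C_0\alpha-C_0\varepsilon^2\big)[S]^2-C_0\beta[v]^2 .
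\end{aligned}$$

Choose $\lambda>1$ with $\lambda^2<1+|\kappa_1|/4$. With the last constant $C_0$, fix $\alpha$ and $\beta$ so that $C_0\alpha\le|\kappa_1|/4$ and $1+C_0\beta\le\lambda$. Consider only $\varepsilon$ with $C_0\varepsilon^2\le|\kappa_1|/4$.

Since $[u]$ and $[S]$ are finite, $\mathbb EU_K\to0$. Also $D\le4[S]^2$. Thus (15), (16) and (a) give

$$\frac{\pi_1}2\lim_K\mathbb EV_K+\lambda[v]^2\ge\Big(1+\frac{|\kappa_1|}4\Big)\frac D2-C_N\varepsilon[w]^2 . \tag{17}$$

If $\varepsilon=0$, then $b$ stays at zero and $v=0$. If $\varepsilon>0$, then $[b]<\infty$ by (11), and $z_j=(b_j-r_j)/\varepsilon$, so $\mathbb EV_K\to0$. It remains to show that the right side of (17) is at least $\lambda^2[w]^2$.

*Step 5: a long stage absorbs its input.* Take $\varepsilon=0$. Then (16) reads $D=2[w]^2-2[w_N]^2$. Let $\mathcal T$ be the linear map $w\mapsto w_1$ on the Hilbert space of signals. The $N$ components interact only through the $w_l$, so $w_N=\mathcal T^Nw$.

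For $N=1$ we have $\mathcal Tw-w=g$, and (13) gives

$$[\mathcal Tw-w]^2\le2D=4\big([w]^2-[\mathcal Tw]^2\big). \tag{18}$$

Thus $\mathcal T$ is a contraction. If $\mathcal Tw=w$, then $D=0$, so $u$ never moves. Hence $w+\mathcal Tw=0$, and $w=0$.

We now follow Halperin's argument [10]. A contraction and its adjoint have the same fixed vectors, so $\mathrm{Id}-\mathcal T$ has dense range. By (18), $\mathcal T^N$ tends strongly to zero on this range, and hence everywhere.

Therefore, at $\varepsilon=0$, we have $D\to2[w]^2$ as $N\to\infty$. For fixed $N$, $D$ is a sum of nonnegative continuous functions of $\varepsilon$, so it is lower semicontinuous at $0$. Assertion (b) follows from (17). $\square$

### 4.2. Proof of Theorem 4.1

Lemma 4.2 gives growth in mean square. We first iterate it, and then pass to almost sure growth.

*Step 1: cascades.* Fix $m\ge1$ and $\sigma\in(0,\alpha]$. Give player 1 an uncoupled real variable $\eta$, with operator $\sigma\eta$ and output $\sqrt\sigma\,\eta$. Each move of player 1 multiplies $\eta$ by $\alpha/(\alpha+\sigma)$. The output signal thus has squared norm $(\eta^0)^2\alpha^2/(2\alpha+\sigma)$.

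Attach $m+1$ stages, each taking the preceding output as its input. By (12), the resulting linear operator of player 1 is monotone: each negative input term cancels the preceding output term. We obtain a finite dimensional instance of $(\mathcal H)$ with solution $0$.

Let $x^0$ have $\eta=1$ and all other variables zero. Choose the parameters of the stages successively by Lemma 4.2, with $0<\varepsilon\le\varepsilon_N$ in the first $m$ and $\varepsilon=0$ in the last. There are finitely many starting players, so one choice serves them all.

From now on $V_k$ is the energy of the whole cascade. For every $j$,

$$\lim_k\mathbb E_jV_k\ge a_m:=\alpha\lambda^m/3. \tag{19}$$

For an arbitrary initial point $x$, Lemma 4.2(a) gives

$$F(j,x):=\mathbb E_j\sum_{k\ge0}Q(x^{k+1})\le\Lambda_m\|x\|^2, \tag{20}$$

with $\Lambda_m$ independent of $\sigma$.

*Step 2: a higher moment.* The argument is of the kind used for reverse Hölder inequalities [11]. Monotonicity and $A_i0=0$ imply $\|x^{k+1}\|\le C\|x^k\|$. So the numbers $s_k=Q(x^{k+1})/V_k$, taken to be zero if $x^k=0$, are uniformly bounded.

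By (5), $\mathbb E[V_{k+1}|\mathcal F_k]\le V_k+CQ(x^{k+1})$. By (4), the conditional variance of $V_{k+1}$ is at most $CV_kQ(x^{k+1})$. Hence

$$\mathbb E[V_{k+1}^2|\mathcal F_k]\le V_k^2\exp(C's_k).$$

Put $\Phi_k=V_k+(C+1)F(i_k,x^k)$. By (20), $c_m\Phi_k\le V_k$ for some $c_m>0$, and so

$$\mathbb E[\Phi_{k+1}|\mathcal F_k]\le\Phi_k-Q(x^{k+1})\le\Phi_k\exp(-c_ms_k).$$

With $\Sigma_k=\sum_{l<k}s_l$, we obtain

$$\mathbb E[V_k\exp(c_m\Sigma_k)]\le\mathbb E\Phi_0,\qquad \mathbb E[V_k^2\exp(-C'\Sigma_k)]\le\mathbb EV_0^2 .$$

Let $\vartheta=c_m/(c_m+C')$ and $p=1+\vartheta$. Hölder's inequality with weights $1-\vartheta$ and $\vartheta$ gives

$$\sup_k\mathbb EV_k^p\le C_m\|x\|^{2p}. \tag{21}$$

Neither $p>1$ nor $C_m$ depends on $\sigma$. By (20) and the Robbins–Siegmund theorem, $V_k$ converges almost surely. By (21), it also converges in $L^1$.

*Step 3: growth with high probability.* Let $Y_\sigma=\lim V_k$ for the initial point $x^0$. Let $\psi_\sigma(j,x)=\lim_k\mathbb E_jV_k$ for the initial point $x$. This is a nonnegative quadratic form in $x$, with norm bounded independently of $\sigma$. By the Markov property,

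$$\mathbb E[Y_\sigma|\mathcal F_T]=\psi_\sigma(i_T,x^T).$$

For fixed $T$, we claim that $\|x^T-x^0\|_{L^2}\to0$ as $\sigma\to0$. First, $|\eta^T-1|\le T\sigma/\alpha$. Next, the states of the stages at time $T$ are unaffected if the first input is set to zero from time $T$ on. The truncated input has squared norm at most $T\sigma$, so Lemma 4.2(a), applied stage by stage, proves the claim.

Therefore, by (19),

$$\liminf_{\sigma\to0}\mathbb E[Y_\sigma1_E]\ge a_m\mathbb P(E)\qquad\text{for all } T \text{ and } E\in\mathcal F_T .$$

By (21), $Y_\sigma$ converges weakly in $L^p$ to some $Y$ along a sequence $\sigma\to0$. Then $\mathbb E[Y|\mathcal F_T]\ge a_m$ for all $T$, so $Y\ge a_m$ almost surely.

By Mazur's lemma, some finite convex combination $\sum_lt_lY_{\sigma_l}$ exceeds $a_m/2$ with probability at least $1-2^{-m}$. This combination is the limiting energy of the direct sum of the corresponding cascades, with their initial points multiplied by $\sqrt{t_l}$. The initial point of this sum has norm one.

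*Step 4: conclusion.* Take the Hilbert sum over $m$ of the systems just obtained, and divide the $m$-th initial point by $m$. The couplings are uniformly bounded, so their sum is continuous. The operator of player 1, on its natural domain, is linear and maximal monotone, and $0$ solves (1).

By (4) and the Borel–Cantelli lemma, almost surely

$$\liminf_k\|x^k\|^2\ge\frac{a_m}{2Cm^2}\qquad\text{for all large } m.$$

The right side tends to infinity. This proves Theorem 4.1, and with it Theorem 1.1. $\square$

## 5. Applications to games and splitting methods

### 5.1. Orders of play in dynamical games

Call $P$ *safe* for $\mathcal E$ if property (i) of Theorem 1.1 holds.

**Corollary 5.1.**

1. *If all groups have at most two members, every irreducible $P$ is safe. The cyclic order is safe only in this case.*
2. *If all groups have at most three members, every irreducible reversible $P$ is safe.*
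3. *Independent sampling with a positive law $\pi$ is safe if and only if $(|e|-2)\pi_a\le\pi(e)$ whenever $a\in e\in\mathcal E$.*
4. *For $\mathcal E=\{I\}$, the simple random walk on a connected vertex-transitive graph is safe. The simple random walk on a tree is safe if and only if the tree is a path.*

**Proof.** A tree on at most three vertices has all degrees at most two. Groups of at most two players are reversible, and so is every group when $P$ is reversible. The cyclic order induces a deterministic cycle on each group, which is not reversible if $|e|\ge3$. This proves 1 and 2.

In case 3, $c_{ab}=\pi_a\pi_b/\pi(e)$ and $\Delta_e(\delta_a/\pi_a-\delta_b/\pi_b)=\delta_a-\delta_b$. Hence $R_{ab}=1/\pi_a+1/\pi_b$ for $a\ne b$, and

$$\kappa_a^e=\frac12\Big(1-\frac{(|e|-2)\pi_a}{\pi(e)}\Big).$$

In case 4, vertex-transitivity gives $\kappa_a=1/n$, while on a tree $\kappa_a=1-\frac12\deg a$. $\square$

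For example, four fully coupled players may be sampled independently exactly when nobody has probability greater than $1/2$.

A coordinator who alternates with one of three colleagues, chosen at random, gives an unsafe order. This instability requires nonpotential behaviour. When the individual losses are closed, convex and proper and an equilibrium exists, Theorem 2.2(c) gives convergence for every irreducible reversible order. It applies in particular to the aggregate coupling of the pollution game in [2].

### 5.2. Dykstra's algorithm for several monotone operators

Let $M_1,\dots,M_n$ be maximal monotone on a Hilbert space. Suppose that $r\in\bar s+\sum_iM_i\bar s$, so that $\bar s$ is the resolvent of their sum at $r$. Bauschke and Combettes [4] gave a Dykstra-type method for two operators, and Combettes [7] a parallel method for any number.

The sequential version starts from $s^0=r$ and $x^0=0$. With $i=i_k$, it reads

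$$s^{k+1}=(\mathrm{Id}+M_i)^{-1}(s^k+x_i^k),\qquad x_i^{k+1}=s^k+x_i^k-s^{k+1},$$

the other $x_j$ being unchanged. Only the vector $s^k$ passes from one player to the next.

**Corollary 5.2.** *If $P$ is irreducible and reversible and $\kappa_i^I>0$ for all $i$, then $\mathbb E\sum_k\|s^k-\bar s\|^2<\infty$. In particular, $s^k\to\bar s$ strongly almost surely. This covers uniform sampling and the simple random walk on any connected vertex-transitive graph.*

**Proof.** We have $s^k=r-\sum_jx_j^k$. The iteration is thus $(\mathcal A)$ with $A_i=M_i^{-1}-r$, $Q(x)=\|\sum_jx_j\|^2$ and zero costs. Choose $\bar x_i\in M_i\bar s$ with $\sum_i\bar x_i=r-\bar s$. Then $\bar x$ solves (1), and $Q(x^k-\bar x)=\|s^k-\bar s\|^2$. Summing (5) and using monotonicity gives

$$2\min_i\frac{\kappa_i^I}{\pi_i}\ \mathbb E\sum_{k\ge1}\|s^k-\bar s\|^2\le\mathbb EV(i_0,-\bar x).\qquad\square$$

## References

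[1] F. Acker, M.-A. Prestel: Convergence d'un schéma de minimisation alternée, Ann. Fac. Sci. Toulouse, V. Ser., Math. 2 (1980) 1–9.

[2] H. Attouch, J. Bolte, P. Redont, A. Soubeyran: Alternating proximal algorithms for weakly coupled convex minimization problems. Applications to dynamical games and PDE's, J. Convex Analysis 15 (2008) 485–506.

[3] H. Attouch, L. M. Briceño-Arias, P. L. Combettes: A parallel splitting method for coupled monotone inclusions, SIAM J. Control Optim. 48 (2010) 3246–3270.

[4] H. H. Bauschke, P. L. Combettes: A Dykstra-like algorithm for two monotone operators, Pac. J. Optim. 4 (2008) 383–391.

[5] H. H. Bauschke, P. L. Combettes, S. Reich: The asymptotic behavior of the composition of two resolvents, Nonlinear Anal. 60 (2005) 283–301.

[6] C. Chen, B. He, Y. Ye, X. Yuan: The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent, Math. Program. 155 (2016) 57–79.

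[7] P. L. Combettes: Iterative construction of the resolvent of a sum of maximal monotone operators, J. Convex Analysis 16 (2009) 727–748.

[8] P. L. Combettes, J.-C. Pesquet: Stochastic quasi-Fejér block-coordinate fixed point iterations with random sweeping, SIAM J. Optim. 25 (2015) 1221–1248.

[9] K. Devriendt, R. Lambiotte: Discrete curvature on graphs from the effective resistance, J. Phys. Complex. 3 (2022) 025008.

[10] I. Halperin: The product of projection operators, Acta Sci. Math. (Szeged) 23 (1962) 96–99.

[11] N. Kazamaki: Continuous Exponential Martingales and BMO, Lecture Notes in Mathematics 1579, Springer, Berlin (1994).

[12] R. Lyons, Y. Peres: Probability on Trees and Networks, Cambridge University Press, New York (2016).

[13] Z. Opial: Weak convergence of the sequence of successive approximations for nonexpansive mappings, Bull. Amer. Math. Soc. 73 (1967) 591–597.

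[14] H. Robbins, D. Siegmund: A convergence theorem for non negative almost supermartingales and some applications, in: Optimizing Methods in Statistics, Academic Press, New York (1971) 233–257.

[15] S. Salzo, S. Villa: Parallel random block-coordinate forward–backward algorithm: a unified convergence analysis, Math. Program. 193 (2022) 225–269.

[16] T. Sun, Y. Sun, Y. Xu, W. Yin: Markov chain block coordinate descent, Comput. Optim. Appl. 75 (2020) 35–61.
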